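\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathscr L}
\newcommand{\MCov}{{\rm MCov}}

\title{A Short Proof of the Convergence of the Bass Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To construct a Bass martingale between measures $\mu$ and $\nu$ on $\R^d$, one has to find the initial law of the underlying Brownian motion. Backhoff-Veraguas, Pammer and Schachermayer obtained this law as the limit of the $L^2$-gradient flow of the lifted Bass functional. They proved norm convergence of the flow, with an exponential rate for $d=1$, and Ercan extended the rate to all dimensions.

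We give a short, self-contained proof of both conclusions in every dimension. Fenchel's inequality bounds the first-order remainder of the functional from above, so that the flow solves a Lipschitz differential equation. It also bounds the remainder from below, which gives the rate for bounded initial values. Norm convergence for arbitrary initial values follows by density. The existence of a Bass martingale is proved along the way.
\end{abstract}

\section{Introduction}

\subsection{Bass martingales}

Let $\mu,\nu\in\mathcal P_2(\R^d)$ be probability measures with finite second moments, and suppose that $\mu\le_{cx}\nu$, i.e.\ no convex function has a larger integral under $\mu$ than under $\nu$. In particular the two barycenters agree. A \emph{martingale coupling} is the law of a pair $(M_0,M_1)$ with $M_0\sim\mu$, $M_1\sim\nu$ and $\E[M_1|M_0]=M_0$.

\begin{definition}
The pair $(\mu,\nu)$ is \emph{irreducible} if, whenever $A,B$ are Borel sets with $\mu(A)>0$ and $\nu(B)>0$, some martingale coupling gives positive mass to $A\times B$.
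\end{definition}

Write $\gamma_s$ for the centred Gaussian law with covariance $sI_d$, and $\phi_s$ for its density. A probability measure $\alpha$ is a \emph{Bass measure} if there is a convex function $v$ such that
\begin{equation}\label{eq:bass}
(\nabla v*\gamma_1)_\#\alpha=\mu,\qquad (\nabla v)_\#(\alpha*\gamma_1)=\nu .
\end{equation}
For a Brownian motion $(B_t)$ with initial law $\alpha$, the \emph{Bass martingale} $\E[\nabla v(B_1)|B_t]$, $0\le t\le1$, then runs from $\mu$ to $\nu$.

\subsection{The lifted Bass functional}

Fix independent random variables $X\sim\mu$ and $\Gamma\sim\gamma_1$. Throughout, $L^2$ and $L^\infty$ are the spaces of square-integrable, respectively bounded, \emph{$\sigma(X)$-measurable} random vectors in $\R^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. The next definition is taken from \cite{BPS}.

\begin{definition}
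The \emph{lifted Bass functional} is
\begin{equation}\label{eq:V}
V(Z):=\sup_{Y\sim\nu}\E[(Z+\Gamma)\cdot Y-Z\cdot X],\qquad Z\in L^2,
\end{equation}
where $Y$ is required to be $\sigma(X,\Gamma)$-measurable. Let $\nabla v_Z$ be the Brenier map from $\Law(Z+\Gamma)$ to $\nu$, and put
\[
G(Z):=(\nabla v_Z*\gamma_1)(Z)-X .
\]
A \emph{Bass gradient flow} is an absolutely continuous curve $(Z_t)_{t\ge0}$ in $L^2$ with $\frac{d}{dt}Z_t=-G(Z_t)$ for a.e.\ $t$.
\end{definition}

If $G(Z)=0$, then $\alpha=\Law(Z)$ and $v=v_Z$ solve \eqref{eq:bass}. Thus stationary points of the flow yield Bass martingales.

\subsection{Main results}

Let $C$ be the convex hull of $\supp\nu$. As in \cite{BPS}, we take the ambient space to be the affine hull of $C$ and work under the following hypothesis.

\medskip
\noindent\textbf{Assumption (A):} The pair $\mu\le_{cx}\nu$ is irreducible, $C$ is compact, and $\supp\mu\subseteq\operatorname{int}C$.
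\medskip

The first result is \cite[Theorem 1.8]{BPS}.

\begin{theorem}\label{thm:one}
Suppose that (A) holds and let $Z_0\in L^2$. There is exactly one Bass gradient flow $(Z_t)_{t\ge0}$ starting at $Z_0$, and exactly one minimizer $Z^\star$ of $V$ with $\E[Z^\star]=\E[Z_0]$. This minimizer is bounded, and $\|Z_t-Z^\star\|\to0$ as $t\to\infty$. If $Z_0\in L^\infty$, then $\sup_{t\ge0}\|Z_t\|_\infty<\infty$.
\end{theorem}

The second contains \cite[Theorem 1.9]{BPS}, where $d=1$ and $\nu$ has a density bounded away from zero and infinity on $C$. The extension to higher dimensions, conjectured in \cite{BPS}, is due to Ercan \cite[Theorem 18.9]{Er}.

\begin{theorem}\label{thm:two}
Suppose that (A) holds and let $Z_0\in L^\infty$. There is $\kappa>0$ such that, for all $t\ge0$,
\[
\|Z_t-Z^\star\|\le e^{-\kappa t}\|Z_0-Z^\star\|,\qquad
V(Z_t)-\inf V\le e^{-\kappa t}\big(V(Z_0)-\inf V\big).
\]
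\end{theorem}

The contribution of this paper is the proof. It simplifies the argument of \cite{BPS} in five places.
\begin{enumerate}[label=(\arabic*)]
\item We show that $G$ is globally Lipschitz, so the Picard--Lindel\"of theorem provides the flow. This removes the use of stability of optimal transport and of Br\'ezis' theory of maximal monotone operators.
\item A single estimate (Lemma \ref{lem:out}) replaces the four geometric lemmas on slices of $C$.
\item The same estimate leads to a bounded minimizer. In \cite{BPS} the minimizer is obtained from the existence theory for Bass martingales of \cite{BBST,BST}, none of which is needed here.
\item The rate comes from the nonnegativity of a Fenchel gap (Lemma \ref{lem:gap}). We neither compute the Hessian of $V$ nor differentiate a Brenier map in time.
\item We prove Theorem \ref{thm:two} first. Since the flow is nonexpansive, convergence for general $Z_0$ and uniqueness of $Z^\star$ follow at once. This removes Bruck's weak convergence theorem, the pathwise version of the flow, and the uniform integrability argument that upgrades weak to strong convergence.
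\end{enumerate}

\subsection{Related literature}

Bass martingales originate in the solution \cite{Ba} of the Skorokhod embedding problem. For irreducible marginals, the optimizer of the martingale Benamou--Brenier problem \cite{BBHK} is a Bass martingale by \cite{BBST}. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP} showed that the converse can fail for $d\ge2$, although it holds under (A). The Bass functional was introduced in \cite{BST}. The dual bound \eqref{eq:dual} below is of the kind used in \cite{BBST,BST} and in work on the martingale Sinkhorn algorithm \cite{JLO}.

\smallskip

The closest works are \cite{BPS} and \cite[Section 18]{Er}. Three ideas are retained from \cite{BPS}. Monotonicity of the Brenier map confines the flow to a bounded set. Gaussians with bounded centres have a common minorant; this device, which goes back to Doeblin, serves in \cite[Lemma 4.4]{BPS} to show that a conditional expectation is a strict contraction. Finally, a quadratic lower bound gives both rates through Gronwall's lemma. Ercan also passes from strong convexity to a rate along bounded trajectories \cite[Proposition 18.12]{Er} and, like \cite{BPS}, obtains the differentiability of $V$ from stability of optimal plans \cite[Lemma 18.11]{Er}. We have consulted only parts of that section, and we claim no priority for Lemma \ref{lem:gap}, which is a form of strong convexity with one endpoint fixed.

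\smallskip

Our construction of the minimizer uses Tikhonov regularization and a rescaling. A related compactness argument, for convex test functions, is used by Carlier, Malamut and Sylvestre \cite{CMS} to show that under (A) the convex order survives small perturbations of $\mu$; see also \cite[Lemma 2.7]{BHP}.

\section{Regularity of the functional and existence of the flow}

Assumption (A) is in force from now on, and $L:=\max_{y\in C}|y|>0$. For $\beta\in\mathcal P_2(\R^d)$, let $\MCov(\beta,\nu)$ be the maximum of $\int z\cdot y\,d\pi$ over all couplings $\pi$ of $\beta$ and $\nu$, and call the maximizers \emph{optimal}. We use three textbook facts from optimal transport \cite[Chapters 2 and 7]{Vi}.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} If $\beta$ is absolutely continuous, there is a $\beta$-a.e.\ unique gradient of a convex function which pushes $\beta$ to $\nu$ (the Brenier map).
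\item\label{T2} Any two points $(z,y),(z',y')$ in the support of an optimal coupling satisfy $(z-z')\cdot(y-y')\ge0$.
\item\label{T3} $\MCov(\cdot,\nu)$ is continuous for the quadratic Wasserstein distance $\mathcal W_2$, that is, under weak convergence together with convergence of second moments.
\end{enumerate}

Let $Z\in L^2$. As $Z+\Gamma$ has a positive density, the convex function $v_Z$ is finite everywhere and $|\nabla v_Z|\le L$ almost everywhere. Hence $v_Z$ is $L$-Lipschitz. Set
\[
u_Z:=v_Z*\gamma_1,\qquad Y_Z:=\nabla v_Z(Z+\Gamma)\sim\nu,
\]
so that $G(Z)=\nabla u_Z(Z)-X=\E[Y_Z|X]-X$. Fenchel's inequality $\zeta\cdot y\le v_Z(\zeta)+v_Z^*(y)$, where $v_Z^*$ is the convex conjugate, becomes an equality at $(\zeta,y)=(Z+\Gamma,Y_Z)$. Therefore $v_Z^*$ is $\nu$-integrable, and integrating the inequality against arbitrary couplings gives
\begin{align}
V(Z)&=\E[(Z+\Gamma)\cdot Y_Z-Z\cdot X]=\MCov(\Law(Z+\Gamma),\nu)-\E[Z\cdot X],\label{eq:primal}\\
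V(Z')&\le\E[u_Z(Z')-Z'\cdot X]+\int v_Z^*\,d\nu\qquad\text{for all }Z'\in L^2,\label{eq:dual}
\end{align}
with equality in \eqref{eq:dual} for $Z'=Z$. We will study the first-order remainder
\begin{equation}\label{eq:Delta}
\begin{split}
\Delta(Z',Z)&:=V(Z')-V(Z)-\langle G(Z),Z'-Z\rangle\\
&\phantom{:}=V(Z')-\E[(Z'+\Gamma)\cdot Y_Z-Z'\cdot X].
\end{split}
\end{equation}

\begin{lemma}\label{lem:smooth}
For all $Z,Z'\in L^2$,
\begin{equation}\label{eq:two-sided}
0\le\Delta(Z',Z)\le\tfrac L2\|Z'-Z\|^2 .
\end{equation}
Consequently $V$ is convex and Fr\'echet differentiable with gradient $G$, and $G$ is $L$-Lipschitz.
\end{lemma}

\begin{proof}
The lower bound holds because $Y_Z$ is admissible in the supremum defining $V(Z')$. For a unit vector $e$, differentiating the Gaussian kernel gives
\[
\partial_e^2u_Z(z)=\E[\partial_ev_Z(z+\Gamma)\,(e\cdot\Gamma)]\le L .
\]
Hence, by \eqref{eq:dual} and Taylor's formula,
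\[
\Delta(Z',Z)\le\E[u_Z(Z')-u_Z(Z)-\nabla u_Z(Z)\cdot(Z'-Z)]\le\tfrac L2\|Z'-Z\|^2 .
\]
Convexity and differentiability are immediate from \eqref{eq:two-sided}. The Lipschitz bound is a standard consequence \cite[Theorem 2.1.5]{Ne}: with $P:=G(Z')-G(Z)$ and $Z'':=Z'-P/L$,
\[
0\le\Delta(Z'',Z)=\Delta(Z'',Z')+\Delta(Z',Z)-\tfrac1L\|P\|^2\le\tfrac L2\|Z'-Z\|^2-\tfrac1{2L}\|P\|^2.\qedhere
\]
\end{proof}

Since $\mu$ and $\nu$ have the same barycenter,
\begin{equation}\label{eq:mean}
\E[G(Z)]=0\qquad\text{and}\qquad V(Z+a)=V(Z)\quad\text{for }a\in\R^d .
\end{equation}

\begin{lemma}\label{lem:flow}
Every $Z_0\in L^2$ is the starting point of a unique Bass gradient flow. This flow is continuously differentiable and has constant mean. Any two flows satisfy $\|Z_t-Z_t'\|\le\|Z_0-Z_0'\|$.
\end{lemma}

\begin{proof}
The Picard--Lindel\"of theorem, applied to the Lipschitz field $-G$ on $L^2$, gives existence, uniqueness and continuous differentiability. The mean is constant by \eqref{eq:mean}. Finally,
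\[
\tfrac12\tfrac{d}{dt}\|Z_t-Z_t'\|^2=-\Delta(Z_t,Z_t')-\Delta(Z_t',Z_t)\le0.\qedhere
\]
\end{proof}

By \eqref{eq:mean}, adding a constant vector maps minimizers to minimizers and flows to flows. It therefore suffices to prove both theorems for centred $Z_0$.

\section{Uniform bounds}

\subsection{Boundedness of the minimizer and of the flow}

The two propositions of this section rest on the same geometric estimate, and we prove them in Subsection \ref{ssec:proofs}.

\begin{proposition}\label{prop:min}
The functional $V$ has a centred minimizer $Z^\star\in L^\infty$.
\end{proposition}

We fix one such $Z^\star$. Its uniqueness is established at the very end and is not used before.

\begin{proposition}\label{prop:bounded}
If $Z_0\in L^\infty$, then $\sup_{t\ge0}\|Z_t\|_\infty<\infty$.
\end{proposition}

\subsection{A geometric estimate}

Far from the origin the gradient points outwards, and how far one has to go is controlled linearly by $\E|Z|$.

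\begin{lemma}\label{lem:out}
There is $K=K(\mu,\nu)$ such that, for all $Z\in L^2$, $x\in\supp\mu$ and $z\in\R^d$,
\[
z\cdot(\nabla u_Z(z)-x)\le0\quad\Longrightarrow\quad|z|\le K(1+\E|Z|).
\]
\end{lemma}

\begin{proof}
If $x\in\operatorname{int}C$ and $|e|=1$, then $\nu$ charges the half-space $\{y:e\cdot(y-x)>0\}$. By continuity and compactness,
\[
\delta:=\min_{x\in\supp\mu,\ |e|=1}\int\big(e\cdot(y-x)\big)^+\,\nu(dy)>0 .
\]
Let $v=v_Z$ be differentiable at $\zeta$ and at $z+g$. Monotonicity of $\nabla v$ gives
\[
z\cdot\big(\nabla v(\zeta)-\nabla v(z+g)\big)\le(\zeta-g)\cdot\big(\nabla v(\zeta)-\nabla v(z+g)\big)\le2L(|\zeta|+|g|).
\]
Integrate over $g\sim\gamma_1$, put $\zeta=Z+\Gamma$, and add the hypothesis $z\cdot(\nabla u_Z(z)-x)\le0$. This yields
\[
z\cdot(Y_Z-x)\le2L\big(|Z+\Gamma|+\sqrt d\,\big)\quad\text{a.s.}
\]
Taking positive parts and then expectations, we get $\delta|z|\le2L(\E|Z|+2\sqrt d\,)$.
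\end{proof}

\subsection{Postponed proofs}\label{ssec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:min}]
For $n\ge1$ the functional $V+\frac1{2n}\|\cdot\|^2$ is continuous and strongly convex, so it has a minimizer $Z^n\in L^2$. It satisfies
\begin{equation}\label{eq:tik}
G(Z^n)=-\tfrac1nZ^n,\qquad V(Z^n)\le V(Z)+\tfrac1{2n}\|Z\|^2\quad\text{for all }Z\in L^2 .
\end{equation}
Thus $Z^n$ is centred by \eqref{eq:mean}, and $Z^n\cdot G(Z^n)\le0$ a.s. Lemma \ref{lem:out} gives
\[
\|Z^n\|_\infty\le K(1+m_n),\qquad\text{where } m_n:=\E|Z^n| .
\]
If $(m_n)$ has a bounded subsequence, then a subsequence of $(Z^n)$ converges weakly in $L^2$ to a centred $Z^\star\in L^\infty$. Being convex and continuous, $V$ is weakly lower semicontinuous, so $Z^\star$ is a minimizer by \eqref{eq:tik}.

It remains to rule out $m_n\to\infty$. This is the only step that uses irreducibility. The variables $U_n:=Z^n/m_n$ would be uniformly bounded for large $n$, so that a subsequence of $(X,U_n)$ converges in law to some $(\bar X,U)$. We have $\E[U]=0$ and $\E|U|=1$, so $U$ is not constant. By \eqref{eq:primal} and \eqref{eq:tik},
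\[
\MCov\big(\Law(U_n+\Gamma/m_n),\nu\big)-\E[U_n\cdot X]=\frac{V(Z^n)}{m_n}\le\frac{V(0)}{m_n},
\]
and \ref{T3} gives $\MCov(\Law(U),\nu)\le\E[U\cdot\bar X]$ in the limit.

We claim that, for any Borel sets $O,B$ with $\PP(U\in O)>0$ and $\nu(B)>0$, some optimal coupling of $\Law(U)$ and $\nu$ charges $O\times B$. Put $p(x):=\PP(U\in O\,|\,\bar X=x)$. By irreducibility, some martingale coupling $\pi$ charges $\{p>0\}\times B$. Choose $\bar Y$ with $(\bar X,\bar Y)\sim\pi$, conditionally independent of $U$ given $\bar X$. Then $\E[U\cdot\bar Y]=\E[U\cdot\bar X]$, so $\Law(U,\bar Y)$ is optimal. Moreover $\PP(U\in O,\bar Y\in B)=\E[p(\bar X)\mathbf 1_B(\bar Y)]>0$, as claimed.

Now pick $z\ne z'$ in $\supp\Law(U)$. Since $\supp\nu$ lies in no hyperplane, it contains points $y,y'$ with $(z-z')\cdot(y-y')<0$. This strict inequality persists on open neighbourhoods $O\times B$ of $(z,y)$ and $O'\times B'$ of $(z',y')$. Each of the two is charged by an optimal coupling. The average of these couplings is optimal and charges both, contradicting \ref{T2}.
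\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
The flow started at $Z^\star$ is constant, so Lemma \ref{lem:flow} gives $\E|Z_t|\le m:=\|Z^\star\|+\|Z_0-Z^\star\|$. Let $R:=\max\{\|Z_0\|_\infty,K(1+m)\}$. By Lemma \ref{lem:out}, $Z_t\cdot G(Z_t)>0$ a.s.\ on $\{|Z_t|>R\}$. The function $\psi(z):=((|z|-R)^+)^2$ has the Lipschitz gradient $2(1-R/|z|)^+z$, so
\[
\frac{d}{dt}\E[\psi(Z_t)]=-2\,\E\big[(1-R/|Z_t|)^+\,Z_t\cdot G(Z_t)\big]\le0 .
\]
As $\E[\psi(Z_0)]=0$, we conclude that $\|Z_t\|_\infty\le R$ for all $t$.
\end{proof}

\section{Convergence of the flow}

\subsection{A quadratic lower bound}

We write the remainder $\Delta(Z^\star,Z)$ as the integral of a nonnegative function against a Gaussian centred at $Z$. Replacing this Gaussian by a minorant that does not depend on $Z$ leaves the Jensen gap of one fixed smooth convex function.

\begin{lemma}\label{lem:gap}
For every $R\ge\|Z^\star\|_\infty$ there is $\kappa>0$ such that
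\[
\Delta(Z^\star,Z)\ge\kappa\|Z^\star-Z\|^2\qquad\text{for all centred $Z$ with }\|Z\|_\infty\le R .
\]
\end{lemma}

\begin{proof}
Write $w:=v_{Z^\star}$, $f:=w*\gamma_{1/2}$, $T:=\nabla v_Z$ and $H:=Z^\star-Z$. Consider the Fenchel gap
\[
F(\zeta,h):=w(\zeta+h)+w^*(T(\zeta))-(\zeta+h)\cdot T(\zeta)\ge0 .
\]
It is finite for a.e.\ $\zeta$, because $w^*$ is $\nu$-integrable and $T(Z+\Gamma)=Y_Z\sim\nu$. In \eqref{eq:Delta}, express $V(Z^\star)$ by the equality case of \eqref{eq:dual}. Since $\Gamma$ is independent of $(Z,H)$, this gives
\[
\Delta(Z^\star,Z)=\E[F(Z+\Gamma,H)]=\E\int F(\zeta,H)\,\phi_1(\zeta-Z)\,d\zeta .
\]
From $|\zeta-Z|^2\le2|\zeta|^2+2R^2$ we get $\phi_1(\zeta-Z)\ge c\,\phi_{1/2}(\zeta)$, where $c:=2^{-d/2}e^{-R^2}$. From $\E[H]=0$ we get
\[
\E[F(\zeta,H)]=F(\zeta,0)+\E[w(\zeta+H)]-w(\zeta)\ge\E[w(\zeta+H)]-w(\zeta).
\]
Therefore
\begin{equation}\label{eq:jensen}
\Delta(Z^\star,Z)\ge c\int\E[F(\zeta,H)]\,\phi_{1/2}(\zeta)\,d\zeta\ge c\,\big(\E[f(H)]-f(0)\big).
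\end{equation}

The smooth function $f$ does not depend on $Z$, and its Hessian is positive definite everywhere. Indeed, for a unit vector $e$ the distributional derivative $\rho:=\partial_e^2w$ is a nonnegative measure, and $\partial_e^2(w*\gamma_s)=\rho*\phi_s$ for $s>0$. Fix $x\in\supp\mu$. If $\rho$ were zero, then $r\mapsto e\cdot(\nabla u_{Z^\star}(re)-x)$ would be constant on $\R$. The hypothesis of Lemma \ref{lem:out} would then hold for all $z=re$ on a half-line, which is impossible. So $\rho\neq0$ and $\partial_e^2f=\rho*\phi_{1/2}>0$.

By compactness there is $\lambda>0$ with $\nabla^2f\ge2\lambda I_d$ on the closed ball of radius $2R$ about the origin. As $|H|\le2R$ and $\E[H]=0$, Taylor's formula gives $\E[f(H)]-f(0)\ge\lambda\|H\|^2$. By \eqref{eq:jensen} we may take $\kappa:=c\lambda$.
\end{proof}

\subsection{Exponential and strong convergence}

\begin{proof}[Proof of Theorem \ref{thm:two}]
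Let $Z_0\in L^\infty$ be centred. The flow stays centred and uniformly bounded, by Lemma \ref{lem:flow} and Proposition \ref{prop:bounded}. So Lemma \ref{lem:gap} provides $\kappa>0$ such that, for all $t$,
\begin{equation}\label{eq:key}
V(Z_t)-V(Z^\star)+\kappa\|Z_t-Z^\star\|^2\le\langle G(Z_t),Z_t-Z^\star\rangle .
\end{equation}
Since $V(Z_t)\ge V(Z^\star)$, it follows that
\[
\tfrac{d}{dt}\|Z_t-Z^\star\|^2=-2\langle G(Z_t),Z_t-Z^\star\rangle\le-2\kappa\|Z_t-Z^\star\|^2 .
\]
The right-hand side of \eqref{eq:key} is at most $\frac1{4\kappa}\|G(Z_t)\|^2+\kappa\|Z_t-Z^\star\|^2$, so also
\[
\tfrac{d}{dt}\big(V(Z_t)-V(Z^\star)\big)=-\|G(Z_t)\|^2\le-4\kappa\big(V(Z_t)-V(Z^\star)\big).
\]
Integrating these two differential inequalities gives both estimates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
In view of Lemma \ref{lem:flow} and Propositions \ref{prop:min} and \ref{prop:bounded}, only the convergence and the uniqueness of $Z^\star$ remain. Let $Z_0\in L^2$ be centred and let $\varepsilon>0$. By truncating and recentring, we find a centred $Z_0'\in L^\infty$ with $\|Z_0-Z_0'\|\le\varepsilon$. We have just shown that $Z_t'\to Z^\star$, so Lemma \ref{lem:flow} gives
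\[
\limsup_{t\to\infty}\|Z_t-Z^\star\|\le\|Z_0-Z_0'\|+\lim_{t\to\infty}\|Z_t'-Z^\star\|\le\varepsilon .
\]
Thus every centred flow converges in norm to $Z^\star$. The flow started at any centred minimizer is constant, so that minimizer equals $Z^\star$.
\end{proof}

\end{document}
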